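# Speed Limits for Reinforcement Schemes That Improve at Every Step in Ideal Environments

Claude

*Autonomous unpublished manuscript*

A variable structure stochastic automaton learns by changing its action probabilities after each reward or penalty. When it serves as a controller, its reinforcement scheme is asked for two things:

- *absolute expediency*: the average penalty should decrease in expectation at every step;
- *fast recovery*: if the optimal action has a very small probability δ, for instance after the situation has changed, that probability should quickly return to nearly 1.

Chapter 6 of [Ünsal97] pursues both aims. Its applications take place in *ideal environments*, where one action is never penalized. It argues that the linear scheme $L_{R-P}$ with $a>b$ is optimal there. It also proposes a nonlinear scheme $NL_H$, whose penalty gain is made as large as possible to speed up recovery.

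We determine how far this program can go. We require stepwise improvement in all ideal environments, and in no others, and call such schemes *ideally expedient*. For $r\ge3$ actions, their speed is governed by the numbers

$$\mu_2=8,\qquad \mu_k=\frac{\sqrt k+1}{\sqrt k-1}\quad(k\ge3).$$

- **There is a sharp threshold.** Let all initial probabilities be at least δ, and let every non-optimal action be penalized with probability at least γ. The best worst-case recovery time has order $1/\delta$ if $\gamma\le1/\mu_{r-1}$. Above this value it is an explicit multiple of $\ln(1/\delta)$, up to an additive constant. For three actions the threshold is $1/8$.
- **The perfect case is solved for every positive initial vector.** Suppose that non-optimal actions are always penalized and the optimal action starts as the least likely one. We give the least possible recovery time up to an additive constant that does not depend on the initial vector.
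- **One explicit scheme attains both the bound above the threshold and the bound in the perfect case.** This scheme, $NL_W$, uses only the current probability vector and treats all actions alike. Its step size is chosen from γ and $r$.

Absolute expediency over *all* environments was introduced in [Lakshmivarahan73]. The closest general result is that of [Börgers04]: such a scheme has zero mean motion whenever all actions are equally good. Lemma 1 adapts that idea. In ideal environments it constrains only the reward update, and our main task is to find how much bias the penalty update may have.

Schemes whose guarantees need restrictions on the environment are surveyed in [Narendra74], and a later scheme in the style of $NL_H$ appears in [Stoica08]. We know of no earlier speed limit for the class studied here. Our logarithmic estimates use the betting argument of [Kelly56]. The slow scheme used below the threshold is a variant of the log-barrier update of [Zimmert24].

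Section 1 states the theorems and proves the lower bounds. Section 2 introduces $NL_W$, proves the upper bounds, and compares the schemes.

## 1. Absolute Expediency in the "Ideal Environment"

At step $n$ the automaton draws an action $\alpha(n)$ from the vector $p(n)$. Action $j$ is penalized ($\beta=1$) with probability $c_j$ and rewarded ($\beta=0$) otherwise. The average penalty is $M(n)=c\cdot p(n)$. The environment is *ideal* if $\min_jc_j=0$. It is *perfect* if one $c_j$ is 0 and all the others are 1.

A scheme may use the whole past and its own randomization. Given the past, let $q^{j\beta}$ be the mean of $p(n+1)$ when action $j$ receives response β, and put

$$F^\beta_{ij}=p_j\,q_i^{j\beta}.$$

Both matrices are nonnegative and have column sums $p_j$. The conditional mean of $M(n+1)$ is $c^TF^0(\mathbf 1-c)+c^TF^1c$.

**Definition.** A scheme is *ideally expedient* if, at every step,

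$$c^TF^0(\mathbf 1-c)+c^TF^1c\le c\cdot p\qquad\text{for every ideal }c.\tag{1.1}$$

For a scheme that depends on $p(n)$ alone, this is the usual condition, in weak form, restricted to ideal environments. A scheme with memory must satisfy (1.1) even for environments that earlier responses have ruled out, since the environment may just have changed. The schemes we construct satisfy (1.1) strictly whenever all $p_i>0$ and $c\ne0$.

Fix $r\ge3$ and a target $\eta\in(0,1)$, such as the value 0.995 used in [Ünsal97]. The *recovery time* is

$$T=\min\{n:p_{opt}(n)\ge\eta\}.$$

For $0<\gamma\le1$, consider the supremum of $E[T]$ over all initial vectors with $\min_ip_i(0)\ge\delta$ and all environments with $c_{opt}=0$ and $c_j\ge\gamma$ for $j\ne opt$. Let $\tau(\delta,\gamma)$ be the infimum of this supremum over ideally expedient schemes.

**Theorem 1.** *Let $\gamma_*=1/\mu_{r-1}$. Fix $r\ge3$, η and γ, and let $\delta\to0$.*

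*(a) If $\gamma\le\gamma_*$, then $\tau(\delta,\gamma)=\Theta(1/\delta)$.*

*(b) If $\gamma>\gamma_*$, then*

$$\tau(\delta,\gamma)=\frac{\ln(1/\delta)}{D}+O(1),\qquad D=\gamma\ln\frac{\gamma}{\gamma_*}+(1-\gamma)\ln\frac{1-\gamma}{1-\gamma_*},$$

*where $0\ln0=0$. This is attained by $NL_W$ with step size $\theta=(\gamma-\gamma_*)/(1-\gamma_*)$.*

**Theorem 2.** *Let $r\ge3$, let the initial probabilities be $0<P_1\le\dots\le P_r$, and put*

$$W=\log_2\Big(1+\ln\frac{P_2}{P_1}\Big)+\sum_{k=2}^{r-1}\frac{\ln(P_{k+1}/P_k)}{\ln\mu_k}.$$

*There is a constant $K$, depending only on $r$ and η, with the following properties.*

*(a) In the environment $c=(0,1,\dots,1)$, every ideally expedient scheme has $E[T]\ge W-K$.*

*(b) In every perfect environment, $NL_W$ with $\theta=1$ has $E[T]\le W+K$.*

The formula says that the probabilities have to be raised from the bottom up. The smallest first catches up with the second smallest. These two then grow by a factor 8 per step until they reach the third. The three grow by a factor $\mu_3$ until they reach the fourth, and so on.

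Below, $K$ denotes a positive constant that may change from line to line. It depends only on $r$, η and, for Theorem 1, γ.

### 1.1 Conditions on a Single Update

**Lemma 1.** *An ideally expedient scheme satisfies $F^0\mathbf 1=p$. Moreover, for every nonnegative vector $c$ with a zero coordinate,*

$$c^TF^1c\le c^TF^0c\le\sum_ip_ic_i^2.\tag{1.2}$$

*Proof.* Put $c=se_i$ in (1.1), where $e_i$ is a unit vector. Dividing by $s$ and letting $s\to0$ gives $(F^0\mathbf 1)_i\le p_i$. Both sides sum to 1, so equality holds.

Condition (1.1) now reduces to the first inequality of (1.2). This inequality is homogeneous, so the restriction $c_i\le1$ can be dropped. The second inequality follows from $c_ic_j\le(c_i^2+c_j^2)/2$. ∎

Let $p'=F^1\mathbf 1$, the mean of the next vector if the chosen action were certain to be penalized. For a set $S$ of actions, write

$$x=\sum_{i\in S}p_i,\qquad y_\beta=\sum_{i\in S,\ j\notin S}F^\beta_{ij}.$$

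Lemma 1 gives $y_0\le x$.

**Lemma 2.** *For an ideally expedient scheme and a set $S$ of size $k$, with $2\le k\le r-1$,*

$$\frac1{\mu_k}\,y_1+\Big(1-\frac1{\mu_k}\Big)y_0\le x.\tag{1.3}$$

*For any two distinct actions $i$ and $j$,*

$$p_i'\le p_i+2\sqrt{p_i}\,\Big(\sqrt{p_j}+\sqrt{p_j'}\Big).\tag{1.4}$$

*Proof.* Consider the $k$ vectors that equal 0 at one action of $S$, $t$ on the rest of $S$, and 1 outside $S$. Let Γ be the average of their matrices $cc^T$.

For $k\ge3$, take $t=\sqrt k/(\sqrt k-1)$. For $k=2$, take $t=4$ and add $2\,\mathbf 1_S\mathbf 1_S^T$ to Γ. All the vectors used have a zero coordinate, so (1.2) gives

$$\sum\Gamma_{ij}F^1_{ij}\le\sum\Gamma_{ij}F^0_{ij}.$$

An entry of Γ equals 1 if both indices are outside $S$. Call it $b$ if exactly one index is in $S$. Inside $S$, call the diagonal entries $d$ and the others $f$. For $k=2$ we have $b=f=2$ and $d=10$. For $k\ge3$,

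$$b=\frac{t(k-1)}k,\qquad d=\frac{t^2(k-1)}k,\qquad f=\frac{t^2(k-2)}k.$$

In both cases $d\ge f\ge b$ and $(b-1)/(d-b)=1/\mu_k$. For $k\ge3$, the inequality $f\ge b$ is equivalent to $k-1\ge\sqrt k$.

Since $F^0$ has equal row and column sums, each of its two off-diagonal blocks has total $y_0$. Therefore

$$(1-x-y_1)+by_1+bx\le(1-x-y_0)+2by_0+d(x-y_0).$$

Rearranging and dividing by $d-b$ gives (1.3).

For (1.4), first apply (1.2) to $se_i+e_j$, which has a zero coordinate because $r\ge3$. This gives $s(F^1_{ij}+F^1_{ji})\le s^2p_i+p_j$ for all $s>0$. Hence

$$F^1_{ij}+F^1_{ji}\le2\sqrt{p_ip_j}.$$

Next apply (1.2) to $\mathbf 1+v$, where $v=se_i-e_j$. Expansion gives $v\cdot(p'-p)\le\sum_lp_lv_l^2-v^TF^1v$, and so

$$s(p_i'-p_i)\le p_j'+s^2p_i+2s\sqrt{p_ip_j}.$$

Divide by $s$ and take the infimum over $s>0$. ∎

### 1.2 Proof of the Lower Bounds in Theorem 1

Take $p(0)=(\delta,\dots,\delta,1-(r-1)\delta)$ and $c=(0,\gamma,\dots,\gamma)$. Let $x(n)$ be the total probability of $S=\{1,\dots,r-1\}$.

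**The case $\gamma\le\gamma_*$.** Inequality (1.3) and $y_0\le x$ imply $\gamma y_1+(1-\gamma)y_0\le x$. Thus

$$Y(n)=x(n)\,\mathbf 1\{\text{no action of }S\text{ is chosen before step }n\}$$

is a nonnegative supermartingale. The first choice from $S$ occurs at step $n$ with probability $E[Y(n)]\le x(0)$. The probability that $Y$ ever reaches η is at most $x(0)/\eta$. Consequently

$$\Pr(T\le m)\le(m+1/\eta)(r-1)\delta.\tag{1.5}$$

Taking $m=\lfloor1/(4r\delta)\rfloor$ gives $E[T]\ge1/(8r\delta)$ for small δ.

**The case $\gamma>\gamma_*$.** Put $z=x+\delta$. Let $a_\beta$ be the conditional mean of $z(n+1)/z(n)$ when action $r$ receives response β. By (1.3),

$$\gamma_*a_1+(1-\gamma_*)a_0\le\frac1{1-x}.$$

Concavity of the logarithm then gives

$$\gamma\ln a_1+(1-\gamma)\ln a_0\le D+\ln\frac1{1-x}.$$

If an action of $S$ is chosen, then $z(n+1)/z(n)\le(1+\delta)/(x+\delta)\le1/x$. Hence, given the past,

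$$E\Big[\ln\frac{z(n+1)}{z(n)}\Big]\le D+(1-x)\ln\frac1{1-x}+x\ln\frac1x\le D+2\sqrt z.$$

Let $G(z)=2\ln\big(1+D/(2\sqrt z)\big)$. As a function of $\ln(1/z)$, this is convex with slope $D/(D+2\sqrt z)$. So $G(z(n))$ decreases by at most $D$ per step in expectation.

The sequence $G(z(n))$ is bounded, because $z\ge\delta$. If $E[T]$ is finite, optional stopping gives

$$D\,E[T]\ge G(r\delta)-G(\eta)\ge\ln(1/\delta)-K.\qquad∎$$

### 1.3 Proof of the Lower Bound in Theorem 2

Define the times

$$n_1=0,\qquad n_2=\Big\lfloor\log_2\Big(1+\ln\frac{P_2}{P_1}\Big)\Big\rfloor,\qquad n_{k+1}=n_k+\Big\lfloor\frac{\ln(P_{k+1}/P_k)}{\ln\mu_k}\Big\rfloor\quad(2\le k<r).$$

Then $n_r\ge W-r$. *Phase $k$* consists of the steps $n_k\le n<n_{k+1}$. During this phase, call the actions $1,\dots,k$ *watched*.

Let $A_n$ be the event that no action has been chosen before step $n$ while it was watched. Put

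$$v_i(n)=E[p_i(n)\mathbf 1_{A_n}],\qquad B(n)=\sqrt{v_1(n)\big(v_1(n)+v_2(n)\big)}.$$

Let $\omega(n)$ be the sum of $v_i(n)$ over the actions watched at step $n$, so that $\omega(n)=\Pr(A_n\setminus A_{n+1})$. We will show that $\omega(n)$ is small until shortly before $n_r$.

Inequality (1.3) with $S=\{1,2\}$ gives $p_2'\le y_1+x\le9(p_1+p_2)$. Put $b=\sqrt{p_1(p_1+p_2)}$. Applying (1.4) first to $(i,j)=(1,2)$, and then with $j=1$, yields

$$p_1'\le9b,\qquad p_i'\le p_i+8\sqrt{p_ib}\quad(i\ge2).$$

On $A_{n+1}$ the response at step $n$ is a penalty. Taking expectations and using the Cauchy–Schwarz inequality, we get

$$v_1(n+1)\le9B(n),\qquad v_i(n+1)\le v_i(n)+8\sqrt{v_i(n)B(n)}\quad(i\ge2).\tag{1.6}$$

In particular, for $i\ge2$ the quantity $\sqrt{v_i}$ increases by at most $4\sqrt{B(n)}$ at step $n$.

**Phase 1.** Let $X(n)=\max_{m\le n}(v_1(m)+v_2(m))$ and $\rho(n)=v_1(n)/(81X(n))$. Then $B\le X$ and $B\le9X\sqrt\rho$. By (1.6),

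$$\rho(n+1)\le\sqrt{\rho(n)},\qquad X(n+1)\le X(n)\big(1+51\rho(n)^{1/4}\big).$$

Since $\rho(0)\le\exp(-2^{n_2})$, we have $\rho(n)\le\exp(-2^{n_2-n})$ for $n\le n_2$. The sum of $\rho(n)^{1/4}$ over this phase is therefore bounded, and $X(n_2)\le KP_2$. It follows that

$$\omega(n)\le KP_2\,2^{n-n_2}\quad(n<n_2),\qquad\sum_{n<n_2}\sqrt{B(n)}\le K\sqrt{P_2}.\tag{1.7}$$

**Phase $k\ge2$.** Suppose that $\sum_{n<n_k}\sqrt{B(n)}\le K\sqrt{P_k}$. Then (1.6) gives $v_i(n_k)\le KP_k$ for every $i\le k$.

Within the phase, (1.3) shows that $v_1+\dots+v_k$ grows by a factor of at most $\mu_k$ per step. Hence

$$B(n)\le\omega(n)\le KP_k\,\mu_k^{\,n-n_k}\le KP_{k+1}\,\mu_k^{\,n-n_{k+1}}.\tag{1.8}$$

Summing a geometric series gives $\sum_{n<n_{k+1}}\sqrt{B(n)}\le K\sqrt{P_{k+1}}$. By induction from (1.7), the bound (1.8) holds in every phase $k\ge2$.

Finally, let $\lambda=\min(2,\mu_{r-1})>1$. The numbers $\mu_k$ decrease with $k$, so $P_k\le\lambda^{n_k-n_r}$ for $k\ge2$. Then (1.7) and (1.8) give $\omega(n)\le K\lambda^{n-n_r}$ for all $n<n_r$. By Markov's inequality,

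$$\Pr(T\le n)\le\sum_{m\le n}\Big(\omega(m)+\frac{v_1(m)}\eta\Big)\le K\lambda^{n-n_r}.$$

Summing over $n<n_r$ gives $E[T]\ge n_r-K$, which proves Theorem 2(a). ∎

## 2. A Nonlinear Reinforcement Scheme: $NL_W$

The scheme has a step size $0<\theta\le1$ and the usual linear reward update. A penalty moves the probability vector toward a target $q^j$.

**Nonlinear reinforcement scheme $NL_W$.** If $\alpha(n)=j$, then

$$p(n+1)=\begin{cases}(1-\theta)p(n)+\theta e_j&\text{after a reward},\\ (1-\theta)p(n)+\theta q^j&\text{after a penalty}.\end{cases}\tag{2.1}$$

Vectors with a zero coordinate are left unchanged. To define the targets at any other vector, number the actions so that $0<p_1\le\dots\le p_r$.

**The level rule.** Let ℓ be the solution of

$$\sum_i\Big(1-\sqrt{p_i/\ell}\Big)_+^2=1,\tag{2.2}$$

where $u_+=\max(u,0)$. The solution exists and is unique, because the left side increases continuously from 0 toward $r$, and does so strictly once it is positive. For every $j$, set

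$$q^j_i=\frac1Z\max\Big\{p_i,\ 2\sqrt{\ell p_i}-p_i\Big\},\tag{2.3}$$

where $Z>1$ makes the coordinates sum to 1. One may think of ℓ as a water level, with the probabilities below it being raised.

**The pair rule.** On two equally neglected actions, the level rule gains a factor of only about 5.83. To reach 8, a penalty on one of the two must favor the other. We therefore replace (2.3) by a second rule whenever

$$p_2\le25p_1\quad\text{and}\quad p_3\ge5000p_1.\tag{2.4}$$

These two constants are not optimized. Put

$$x=p_1+p_2,\qquad w=\frac{(0,0,p_3,\dots,p_r)}{1-x},\qquad m=\frac{8p_1}{1-x},\qquad\varepsilon=\frac{2500p_1}{p_3}\le\frac12.$$

The targets are $q^j=(1-\varepsilon)u^j+\varepsilon p$, where

$$u^1=e_2,\qquad u^2=\frac{p_1}{p_2}e_1+\Big(1-\frac{p_1}{p_2}\Big)w,\qquad u^j=m(e_1+e_2)+(1-2m)w\quad(j\ge3).$$

### 2.1 The Level ℓ and the Conditions for Ideal Expediency

Under (2.1), the expected change of $M$ is $-\theta Q$, where

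$$Q=\sum_ip_ic_i^2-\sum_jp_jc_j\,(q^j\cdot c).$$

We show that $Q>0$ for every ideal $c\ne0$. Write $\sigma^2=\sum_ip_i(c_i-M)^2$, which is positive for such $c$.

**The level rule.** Put $\varphi_i=2(\sqrt{\ell/p_i}-1)_+$. Then $q_i^j=p_i(1+\varphi_i)/Z$, and (2.2) says that $\sum_ip_i\varphi_i^2=4\ell$. With

$$R=M\sum_ip_i\varphi_i(c_i-M),$$

we have $Q=\sigma^2-R/Z$.

Let $l$ be an action with $c_l=0$. Keeping only the term $i=l$ in the following sum of squares gives

$$\sigma^2-R+M^2\ell=\sum_ip_i\Big(c_i-M-\frac{M\varphi_i}2\Big)^2\ge M^2p_l\Big(1+\frac{\varphi_l}2\Big)^2=M^2\max(\ell,p_l).$$

Hence $R\le\sigma^2$, and $Q\ge(1-1/Z)\sigma^2>0$.

**The pair rule.** Put $\bar c=w\cdot c$ and $V=\sum_{j\ge3}p_j(c_j-\bar c)^2$. Direct expansion gives $Q=(1-\varepsilon)Q_0+\varepsilon\sigma^2$, where

$$Q_0=p_1c_1^2-2p_1c_1c_2+p_2c_2^2-8p_1c_1\bar c-(7p_1+p_2)c_2\bar c+16p_1\bar c^2+V.$$

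In three cases $Q_0\ge0$, and hence $Q>0$:

- If $c_2=0$, then $Q_0=p_1(c_1-4\bar c)^2+V$.
- If $c_1=0$, then $Q_0-V$ is a quadratic form in $(c_2,\bar c)$ with positive leading coefficient and discriminant $(p_2-p_1)(p_2-49p_1)\le0$.
- If $\bar c=0$, then $Q_0\ge p_1(c_1-c_2)^2$.

In the remaining case, $\bar c>0$ and $c_l=0$ for some $l\ge3$. Then $V\ge p_3\bar c^2$, so

$$Q_0\ge p_3\bar c^2-32p_1\bar c\,(c_1+c_2).$$

The identity $\sigma^2=\sum_{i<j}p_ip_j(c_i-c_j)^2$ and convexity give $\sigma^2\ge\frac{p_1}2\sum_{i=1,2}(c_i-\bar c)^2$. Completing the squares in $c_1-\bar c$ and $c_2-\bar c$, we obtain

$$Q\ge\Big(\frac{p_3}2-64p_1-\frac{1024p_1}\varepsilon\Big)\bar c^2\ge0.07\,p_3\bar c^2>0.$$

Thus $NL_W$ is ideally expedient for every θ. ∎

### 2.2 The Effect of a Penalty

Call a penalty *exceptional* if the pair rule is in force and one of the two least likely actions is chosen. This has probability at most $26p_1$. Call every other penalty *ordinary*. All ordinary penalties have the same target, which we denote by $q$.

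Under the level rule, call action $i$ *active* if $p_i<\ell$. Every term in (2.2) is less than 1, and the second largest term is at most $1/2$. Therefore

$$p_2<\ell\le12p_2.\tag{2.5}$$

If at most $k$ actions are active, the largest term is at least $1/k$. The factor applied to $p_1$ before normalization then satisfies

$$g=2\sqrt{\ell/p_1}-1\ge\frac{\sqrt k+1}{\sqrt k-1}.\tag{2.6}$$

The function $\max\{t,2\sqrt{\ell t}-t\}$ increases with $t$, while its ratio to $t$ does not. So the level rule preserves the order of the probabilities, increases no ratio $p_{k+1}/p_k$, and has $q_1\ge p_1$. Moreover,

$$\frac{q_2}{q_1}=\sqrt{\frac{p_2}{p_1}}\cdot\frac{2\sqrt\ell-\sqrt{p_2}}{2\sqrt\ell-\sqrt{p_1}}\le\sqrt{\frac{p_2}{p_1}}.\tag{2.7}$$

The ordinary target of the pair rule also preserves the order and does not increase $p_2/p_1$. It multiplies $p_3,\dots,p_r$ by a common factor of at most $1/(1-x)$, and it has

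$$q_1\ge\frac{8(1-\varepsilon)p_1}{1-x}\ge4p_1.\tag{2.8}$$

**Lemma 3.** *At every positive vector, $\min_iq_i\ge p_1\max\{1,\ \mu_{r-1}-Kp_1\}$.*

*Proof.* We have already seen that $\min_iq_i=q_1\ge p_1$. By enlarging $K$, it suffices to treat small $p_1$.

For the pair rule, use (2.8). If $r\ge4$, then $\mu_{r-1}<4$. If $r=3$, then $\varepsilon\le7500p_1$.

For the level rule, $q_1=gp_1/Z$ with $Z\le1+r\ell\le13r$. If $\ell/p_1$ exceeds a suitable constant depending on $r$, then $g/Z\ge8$.

Otherwise $Z\le1+Kp_1$, and for small $p_1$ the most likely action is not active. For $r\ge4$, (2.6) gives $g\ge\mu_{r-1}$. For $r=3$ and small $p_1$, the level rule is used only if $p_2>25p_1$, and then (2.5) gives $g>9$. ∎

### 2.3 Proof of Convergence in the Perfect Case

Let $\theta=1$. The first choice of the optimal action sets its probability to 1. Let $T'\ge T$ be the number of steps up to and including this choice. Write $p_{\min}$ for the smallest action probability.

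**A rough bound.** Put $L(n)=\ln(1/p_{\min}(n))$ for $n<T'$, and $L(n)=0$ afterward. An exceptional penalty leaves every probability at least $\varepsilon p_{\min}\ge p_{\min}^2$. By Lemma 3, the expected change of $L$ before $T'$ is at most

$$-\ln\mu_{r-1}+Kp_{opt}+26p_{\min}\ln(1/p_{\min})\le-\tfrac12\ln\mu_{r-1}+K'p_{opt}$$

for a suitable constant $K'$. The expectation of $\sum_{n<T'}p_{opt}(n)$ is the probability that the optimal action is ever chosen, so it is at most 1. Summing the expected changes gives, from any positive vector,

$$E[T']\le K\big(1+\ln(1/p_{\min})\big).\tag{2.9}$$

**The path of ordinary penalties.** Consider the deterministic sequence of vectors produced by repeated ordinary penalties. We claim that it reaches $p_1\ge1/(5000r)$ within $W+K$ steps.

While $p_2>25p_1$, the level rule is used. By (2.7), this lasts at most $1+\log_2(1+\ln(P_2/P_1))$ steps, and no ratio $p_{k+1}/p_k$ increases meanwhile. This accounts for the first term of $W$. Restarting from the vector reached, we may assume $P_2\le25P_1$. The inequality $p_2\le25p_1$ then persists, and (2.5) gives $\ell\le300p_1$.

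Rescale the successive vectors so that the largest coordinate remains $P_r$, and denote them by $\tilde p$. As long as $\tilde p_1\le P_r/5000$, action $r$ is not active. Hence none of $\tilde p_3,\dots,\tilde p_r$ decreases.

- While $\tilde p_1\le P_3/5000$, the pair rule is used. It multiplies $\tilde p_1$ by at least $8(1-\varepsilon)\ge4$. The values of ε grow geometrically and are at most $1/2$, so the product of the factors $1-\varepsilon$ is bounded away from zero. This stage takes at most $\ln(P_3/P_2)/\ln8+K$ steps.
- For $3\le k<r$, while $P_k/5000<\tilde p_1\le P_{k+1}/5000$, at most $k$ actions are active. By (2.6) or (2.8), each step multiplies $\tilde p_1$ by at least $\mu_k$. This stage takes at most $\ln(P_{k+1}/P_k)/\ln\mu_k+1$ steps.

At the end, $p_1\ge p_r/5000\ge1/(5000r)$, which proves the claim.

**Departures from the path.** The automaton follows this path until it chooses the optimal action or receives an exceptional penalty. If it reaches the end of the path, the remaining expected time is at most $K$, by (2.9).

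At a step where the pair rule is used, an exceptional penalty has probability at most $26p_1$. By (2.9), it adds at most $K(1+\ln(1/p_1))$ expected steps. Along the path, $p_1$ never decreases, and it at least quadruples at each such step. The sum of these contributions is therefore bounded by $K$.

Thus $E[T]\le W+K$, which is Theorem 2(b). ∎

### 2.4 Proof of Convergence in Other Ideal Environments

It remains to prove the upper bounds in Theorem 1. The case $\gamma=1$ follows from Theorem 2(b), because $W\le\ln(1/P_1)/\ln\mu_{r-1}+K$.

**The case $\gamma_*<\gamma<1$.** The step size in Theorem 1 satisfies

$$1-\theta=\frac{1-\gamma}{1-\gamma_*},\qquad1-\theta+\theta\mu_{r-1}=\frac\gamma{\gamma_*}.$$

Every step changes $\ln p_{\min}$ by at least $\ln(1-\theta)$. By Lemma 3, an ordinary penalty changes it by at least $\ln(\gamma/\gamma_*)-Kp_{\min}$. An ordinary penalty has probability at least

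$$\gamma(1-p_{opt})-26p_{\min}\ge\gamma-27p_{opt}.$$

So the expected change of $\ln p_{\min}$ is at least $D-Kp_{opt}$. Since $\ln p_{\min}\le0$, summation gives

$$D\,E[T]\le\ln(1/\delta)+K\,E\sum_{n<T}p_{opt}(n).$$

The last expectation is the mean number of choices of the optimal action before $T$. Choose an integer $s$ with $(1-\theta)^s\le1-\eta$. Each choice of the optimal action makes $p_{opt}\ge\theta$. With probability at least $\theta^s$, it is followed by $s$ further such choices in a row, by which time $T$ has occurred. The mean number is therefore at most $(s+1)\theta^{-s}$. This proves Theorem 1(b).

**The case $\gamma\le\gamma_*$.** Here a simpler scheme suffices. A penalty changes nothing. A reward of action $i$ moves the amount $\theta p_ip_j^2$ from each $j\ne i$ to $i$, with $\theta=\gamma/4$. The expected change of $M$ is

$$-\theta\sum_{i<j}p_i^2p_j^2(c_i-c_j)^2,$$

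so the scheme is ideally expedient.

Let $U=\sum_{j\ne opt}p_j^2$, which is at least $(1-\eta)^2/(r-1)$ before $T$. The expected change of $1/p_{opt}$ is at most

$$\theta U\Big(-\frac1{1+\theta}+\frac{1-\gamma}{1-\theta}\Big)\le-\frac{\gamma^2U}8.$$

Hence $E[T]\le K/\delta$, which completes Theorem 1(a). ∎

Under the assumptions of Theorem 1(b), $NL_W$ is also optimal. Indeed, $T$ is almost surely finite for every $\eta<1$, so the nonnegative supermartingale $M(n)$ tends to 0. Thus $p_{opt}(n)\to1$ with probability one.

### 2.5 Comparison of $NL_W$ with Earlier Schemes

Table 1 evaluates the limits for the numbers of actions simulated in [Ünsal97]. For large $r$, the threshold is about $1-2/\sqrt r$. Logarithmic worst-case recovery then requires that non-optimal actions be penalized almost every time.

| Number of actions $r$ | 3 | 4 | 5 | 7 | 10 |
|---|---|---|---|---|---|
| Threshold $\gamma_*$ | 0.125 | 0.268 | 0.333 | 0.420 | 0.500 |
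| Growth factor $\mu_{r-1}$ | 8 | 3.73 | 3 | 2.38 | 2 |
| Steps per tenfold decrease of δ, for $\gamma=1$ and $\delta\to0$ | 1.11 | 1.75 | 2.10 | 2.66 | 3.32 |

Table 1. Limits for ideally expedient schemes.

Two starting points are discussed together in Section 6.2.2 of [Ünsal97], and Theorem 2 separates them. In the perfect case, the simulated start $(\delta,\frac{1-\delta}2,\frac{1-\delta}2)$ needs only $\log_2\ln(1/\delta)+O(1)$ steps. The highway example starts with one action nearly certain. From such a vector, $(\delta,\delta,1-2\delta)$, the best time is $\log_8(1/\delta)+O(1)$.

For $r\ge3$, Lemma 2 also shows where the earlier schemes stand.

- **$L_{R-P}$ with $b>0$ is not ideally expedient.** One penalty gives every other action probability at least $b/(r-1)$. This contradicts (1.3) as $x\to0$.

- **$NL_H$ is not ideally expedient.** Write $\kappa>0$ for its penalty gain, called $k\theta$ in [Ünsal97]. Take $p_r$ so close to 1 that $H=1$ for action $r$ and $p_r(1+\kappa)>1$. Then $p_2'\ge p_r(1+\kappa)p_2$, while $p_1'\le(1+\kappa)p_1$. Letting $p_1\to0$, with $p_r$ fixed and $p_2$ bounded away from 0, contradicts (1.4). In particular, the absolute expediency claimed for this scheme does not hold. The classical criterion needs the same gain whichever action is chosen, whereas $H$ depends on the chosen action.

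- **Linear ideally expedient schemes are slow.** Suppose that each action and response applies a fixed stochastic matrix to $p$. Letting $p\to e_r$ in (1.3) shows that both matrices of action $r$ fix $e_r$. Choosing that action can then never increase the total probability of the others. So (1.5) holds for every γ.

- **Schemes that are absolutely expedient in all environments obey the same bound.** The zero mean motion proved in [Börgers04] gives $F^1\mathbf 1=p$, and hence $y_1\le x$. Again (1.5) holds for every γ.

Above the threshold, $NL_W$ combines improvement at every step with logarithmic recovery. No ideally expedient scheme beats its worst-case mean recovery time by more than an additive constant.

## References

[Börgers04] T. Börgers, A. J. Morales and R. Sarin, "Expedient and monotone learning rules," *Econometrica* 72 (2004), 383–405.

[Kelly56] J. L. Kelly, Jr., "A new interpretation of information rate," *Bell System Technical Journal* 35 (1956), 917–926.

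[Lakshmivarahan73] S. Lakshmivarahan and M. A. L. Thathachar, "Absolutely expedient learning algorithms for stochastic automata," *IEEE Transactions on Systems, Man, and Cybernetics* 3 (1973), 281–286.

[Narendra74] K. S. Narendra and M. A. L. Thathachar, "Learning automata: a survey," *IEEE Transactions on Systems, Man, and Cybernetics* 4 (1974), 323–334.

[Stoica08] F. Stoica, E. M. Popa and I. Pah, "A new reinforcement scheme for stochastic learning automata: application to automatic control," SciTePress, 2008.

[Ünsal97] C. Ünsal, *Intelligent Navigation of Autonomous Vehicles in an Automated Highway System: Learning Methods and Interacting Vehicles Approach*, Ph.D. dissertation, Virginia Tech, 1997. Chapter 6, "New Reinforcement Schemes for Stochastic Learning Automata."

[Zimmert24] J. Zimmert and T. V. Marinov, "Incentive-compatible bandits: importance weighting no more," arXiv:2405.06480, 2024.
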